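\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\del}{\partial}
\newcommand{\arccosh}{\mathop{\mathrm{arccosh}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}

\title{Counting Stationary Paths With Bounded Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum time planar trajectory with bounded Euclidean acceleration and prescribed endpoint positions and velocities obeys the bilinear tangent law, but the law can have other solutions with the same boundary values. We prove that it has at most five solutions, and that the possible travel times form at most three intervals. Both bounds are attained on an open set of boundary values. The proof rests on a sixth order differential inequality for the area of an unstable catenoid whose axis is turned.
\end{abstract}

\begin{keywords}
minimal time paths, bounded acceleration, bilinear tangent law, catenoid
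\end{keywords}

\begin{AMS}
49K15, 49N05, 93B03, 53A10
\end{AMS}

\section{Introduction}

We ask how many planar trajectories can satisfy the stationarity condition for minimum time under the bound $|x''|\le1$, when position and velocity are given at both ends.

Johnson \cite{johnson} reduces the computation of such trajectories to a search over a rotation, a dilation and a reflection, and warns that the stationarity condition can have solutions that are not optimal. Every zero of the search is a stationary path, so one would like to know how many zeros there can be. A closely related question concerns scheduling. A point that can arrive at time $T$ with the required velocity may be unable to do so somewhat later. The possible travel times then split into separate windows, and we ask for their number too.

On a line there are at most three stationary paths and two windows. The gap between the windows is well known in robotics, where it complicates the synchronization of independent axes \cite{kroger,lavalle}. For one axis with bounded jerk, Berscheid and Kr\"oger \cite{ruckig} find up to two gaps. These problems are piecewise polynomial, while the Euclidean bound in the plane couples the axes and leads to transcendental equations. The planar problem is studied in \cite{feng,morgan,johnson}, and a version with two constant accelerations in \cite{baez}. Carozza, Johnson and Morgan \cite{morgan} show that the velocity follows a catenary and that a local minimizer need not be global. We know of no earlier bound on the number of stationary paths or of windows in the plane.

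This work determines both numbers. There are at most five stationary paths and at most three windows, and both bounds are attained. Thus the plane allows a second gap, which the line does not, and it never allows a third. We also find the pairs of distinct velocities for which the stationary path is unique for every displacement.

The introduction of \cite{johnson} describes an example from \cite{morgan} as having a continuum of stationary solutions. Our bound shows that no such continuum can satisfy the bilinear tangent law with all of the boundary values held fixed.

\section{Stationary Paths}

Fix $v_0,v_1,d\in\RR^2$. A {\em path} of duration $T>0$ is a map $x:[0,T]\to\RR^2$ with Lipschitz derivative and
\begin{equation}
x(0)=0,\qquad x(T)=d,\qquad x'(0)=v_0,\qquad x'(T)=v_1.
\label{eqn:bndry}
\end{equation}
It is {\em admissible} if $|x''|\le1$ almost everywhere, and {\em stationary} if
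\begin{equation}
x''={At+B\over|At+B|}\qquad\hbox{for some } A,B\in\RR^2,\hbox{ not both zero.}
\label{eqn:law}
\end{equation}
This is the condition used in \cite{morgan,johnson}. It includes bang-bang and constant acceleration, which occur when $A$ and $B$ are linearly dependent. A {\em window} is a connected component, possibly a single point, of the set of durations of admissible paths.

\begin{theorem}
For any $v_0,v_1,d\in\RR^2$ there are at most five stationary paths and at most three windows. On a nonempty open set of boundary values there are exactly three windows and exactly five stationary paths, all five with continuous, nonconstant acceleration.
\label{thm:main}
\end{theorem}

In particular, the search of \cite{johnson} can lead to five different paths, and no more.

Both counts can be read from a single function. Let $N(T)$ be the least value of $\|x''\|_\infty$ among paths of duration $T$. We write $\wedge$ for the determinant of two vectors, and put
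$$w=v_1-v_0,\qquad y=y(T)=T(v_0+v_1)/2-d.$$

\begin{lemma}
$N$ is continuous in $T$ and the boundary values, $N(T)\ge|w|/T$, and $N(T)\to0$ as $T\to\infty$. There is exactly one stationary path of duration $T$ if $N(T)=1$, and none otherwise. The set of roots of $N=1$ contains no interval.
\label{lem:N}
\end{lemma}

\begin{proof}
With $t=T(s+1/2)$, the constraints on the acceleration are
$$\int_{-1/2}^{1/2}s\,x''\,ds=y/T^2,\qquad \int_{-1/2}^{1/2}x''\,ds=w/T.$$
By the Hahn--Banach theorem the least value is attained, and
\begin{equation}
N(T)=\max_{(A,B)\ne0}{A\cdot y/T^2+B\cdot w/T\over\|(A,B)\|},\qquad
\|(A,B)\|=\int_{-1/2}^{1/2}|As+B|\,ds.
\label{eqn:dual}
\end{equation}
So $N$ is the dual norm of $(y/T^2,w/T)$, which gives the first three claims. If $N(T)=1$, a maximizing pair forces $x''=(As+B)/|As+B|$ on every admissible path of duration $T$. Conversely, a path of this form makes the quotient equal to $1$, so that $N(T)=1$.

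For the last claim, suppose first that $w\wedge y(T)=0$ for all $T$. Projecting $x''$ to a line containing $w$ and $y$ shows that a stationary path is bang-bang or has constant acceleration. If its arcs last $t_1,t_2\ge0$, then $|w|=|t_1-t_2|$ and $|y|=t_1t_2$. Hence $T$ solves the quartic $16|y|^2=(T^2-|w|^2)^2$.

Otherwise $w\wedge y(T)$ vanishes for at most one $T$. At any other $T$ the maximizing vectors $A,B$ are independent, so $\|\cdot\|$ is analytic near $(A,B)$. Its second derivative in the direction $(\dot A,\dot B)$ is
$$\int_{-1/2}^{1/2}{\big((As+B)\wedge(\dot As+\dot B)\big)^2\over|As+B|^3}\,ds,$$
which vanishes only for multiples of $(A,B)$. Thus ${1\over2}\|\cdot\|^2$ has positive definite Hessian there, and its Legendre transform is analytic by the inverse function theorem. So $N$ is analytic on each of the one or two remaining intervals. It is constant on neither, since $N\to\infty$ at $0$ and $N\to0$ at $\infty$.
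\end{proof}

The next two propositions are established in section \ref{sec:count}.

\begin{proposition}
There are no $\kappa>0$ and $T_1<\dots<T_7$ such that $N(T_j)<\kappa$ for odd $j$ and $N(T_j)>\kappa$ for even $j$.
\label{prop:seven}
\end{proposition}

\begin{proposition}
There are boundary values $v_0=(3,\eta)$, $v_1=(4,\eta)$, $d=(25/2-\epsilon,7\eta)$ and times $T^-<S^-<7<S^+<T^+$ such that $N>1$ at $T^-,7,T^+$ and $N<1$ at $S^-,S^+$.
\label{prop:five}
\end{proposition}

{\em Proof of theorem \ref{thm:main}.}
Given four windows, choose a time in each and an inadmissible time between consecutive ones. This contradicts proposition \ref{prop:seven} with $\kappa$ slightly above $1$.

Given six roots of $N=1$, choose a time with $N\ne1$ in each of the five intervals between them. If three of these times have $N>1$, interlace them with four roots and take $\kappa$ slightly above $1$. Otherwise three have $N<1$. Follow each by the next root, add a large final time, and take $\kappa$ slightly below $1$. Both cases contradict proposition \ref{prop:seven}.

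The inequalities of proposition \ref{prop:five} persist for nearby boundary values. With $N\to0$ they give five roots and three windows. A bang-bang or constant acceleration path has $w\wedge y(T)=0$. For these boundary values that happens only near $T=7$, where $N>1$.
\endproof

The same methods show when no second stationary path can appear.

\begin{proposition}
Let $v_0\ne v_1$. The stationary path is unique for every $d$ if and only if no unit vector $n$ and number $0<\mu<\min(n\cdot v_0,n\cdot v_1)$ satisfy
\begin{equation}
\Gamma(\mu):=\mu\arccosh{n\cdot v_0\over\mu}+\mu\arccosh{n\cdot v_1\over\mu}>|n\wedge w|.
\label{eqn:span}
\end{equation}
In particular it is unique whenever $v_0\cdot v_1\le0$.
\label{prop:one}
\end{proposition}

The plan is to count directions instead of times. A gap opens when every path of some duration overshoots the target in some direction $n$. For fixed $n$, the least possible progress has at most one local maximum $V$ as a function of the duration. Section \ref{sec:norm} computes $V$ and shows that three gaps would force six changes of sign in $V-n\cdot d$ as $n$ turns. Section \ref{sec:count} excludes these by Rolle's theorem.

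\section{Normalization}\label{sec:norm}

\subsection{Transformations}
The inequalities in proposition \ref{prop:seven} are strict, so in proving it we may perturb to $w\ne0$. Scaling space makes $\kappa=1$. As in \cite{johnson}, a rotation and a dilation $x(t)\mapsto\beta^{-2}x(\beta t)$ then make $w=(1,0)$. Replacing the velocity $v(t)$ by $v(T-t)$ exchanges $v_0$ and $v_1$ and preserves $d$ and $N$. Using this and reflections, we assume from now on that
$$v_0=(\xi,\eta),\qquad v_1=(\xi+1,\eta),\qquad \xi\ge-1/2,\quad \eta\ge0.$$
For a direction $n=(\cos\theta,\sin\theta)$ put
$$\rho_i=n\cdot v_i,\qquad c=|n\wedge w|=|\sin\theta|,$$
so that $\rho_1-\rho_0=\cos\theta$. All sums below are over $i=0,1$.

\subsection{The Normalized Problem}
For $T>1$ let $R(T)$ be the compact convex set of displacements $d$ with $N(T)\le1$, and let $P(T,\theta)$ be the minimum of $n\cdot d$ on it. Up to a translation and a dilation, $R(T)$ is the slice over $w/T$ of the unit ball of the dual norm. Slices of a convex body vary continuously over the interior of its projection, so $P$ is continuous.

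If $N(T)<1$, then $d$ is interior to $R(T)$. If $N(T)=1$, then $A\ne0$ in (\ref{eqn:dual}) because $T>1$, and $d-\epsilon A\notin R(T)$ for all $\epsilon>0$. Hence
\begin{equation}
\begin{array}{l}
N(T)>1\iff P(T,\theta)>n\cdot d\ \hbox{ for some }\theta,\\[2pt]
N(T)<1\iff P(T,\theta)<n\cdot d\ \hbox{ for all }\theta.
\end{array}
\label{eqn:sep}
\end{equation}

Computing $P$ is the problem of a chain of length $T$ hanging from $v_0$ and $v_1$; see \cite{morgan}, and \cite{saoud} for a similar use of duality. Suppose $c>0$, and let $\nu\perp n$ be the unit vector with $\nu\cdot w=c$. There are unique $\lambda>0$, $u_0$, $u_1$ with
$$c=\lambda(u_0+u_1),\qquad T=\lambda(\sinh u_0+\sinh u_1),\qquad \cos\theta=\lambda(\cosh u_1-\cosh u_0).$$
Indeed, with $h=(u_0+u_1)/2$ and $m=(u_1-u_0)/2$ these read $c=2\lambda h$, $T=2\lambda\sinh h\cosh m$ and $\cos\theta=2\lambda\sinh h\sinh m$. So $h$ is determined by
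$$T^2=\cos^2\theta+c^2\sinh^2h/h^2,$$
and increases from $0$ to $\infty$ with $T$.

For $\ell(t)=(t-t_0)n+\mu\nu$ and any velocity curve $v$ from $v_0$ to $v_1$ with $|v'|\le1$, integration by parts gives
\begin{equation}
\int_0^Tn\cdot v\,dt\ \ge\ (T-t_0)\rho_1+t_0\rho_0+\mu c-\int_0^T|\ell|\,dt,
\label{eqn:parts}
\end{equation}
with equality only for $v'=\ell/|\ell|$. When $t_0=\lambda\sinh u_0$ and $\mu=\lambda$, equality is attained by the catenary
$$v=\hbox{const}+\lambda(n\cosh u+\nu u),\qquad t-t_0=\lambda\sinh u,\qquad -u_0\le u\le u_1.$$
This is therefore the only minimizer, and $P$ is the maximum of the right side of (\ref{eqn:parts}) over $t_0$ and $\mu$. Differentiating at the maximum,
\begin{equation}
P_T=\rho_1-\lambda\cosh u_1=\rho_0-\lambda\cosh u_0={\textstyle{1\over2}}(\rho_0+\rho_1-T\coth h).
\label{eqn:PT}
\end{equation}
For $c=0$ the minimizer is bang-bang, and
\begin{equation}
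P=T(\rho_0+\rho_1)/2-(T^2-1)/4.
\label{eqn:axis}
\end{equation}

\begin{lemma}
$P(\cdot,\theta)$ has at most one local maximum on $T>1$, and is strictly decreasing if it has none. It has one exactly when (\ref{eqn:span}) holds for some $\mu$. These directions form an open interval $J\subset(-\pi,\pi)$, possibly empty. For $c>0$ the local maximum is characterized by
\begin{equation}
\rho_i=\lambda\cosh u_i,\quad u_i>0,\quad c=\lambda(u_0+u_1),\quad E:=\sum(u_i-\coth u_i)>0.
\label{eqn:cat}
\end{equation}
\label{lem:J}
\end{lemma}

\begin{proof}
Let $c>0$. The function
$$(T\coth h)^2=\cos^2\theta\coth^2h+c^2\cosh^2h/h^2$$
is strictly convex in $h$, since $\coth h$ and $\cosh h/h$ are strictly log-convex. It tends to $\infty$ with $h$, and its derivative is
$${4\lambda^2\coth h\over h}\big[(u_0+u_1)\sinh u_0\sinh u_1-\sinh(u_0+u_1)\big].$$
By (\ref{eqn:PT}), a local maximum is precisely a zero of $P_T$ at which this derivative is positive. There is at most one, and if there is none then $P_T<0$ except at one point at most. As $u_0+u_1>0$, the bracket is positive exactly when $u_0,u_1>0$ and $E>0$. This gives (\ref{eqn:cat}).

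Condition (\ref{eqn:cat}) says that $\Gamma(\lambda)=c$ and $\Gamma'(\lambda)=E>0$. Since $\Gamma$ is strictly concave and tends to $0$ with $\mu$, it can be met exactly when $\Gamma$ exceeds $c$ somewhere. For $c=0$, (\ref{eqn:axis}) has a local maximum when $\rho_0,\rho_1>0$ and decreases otherwise, again in agreement with (\ref{eqn:span}).

Finally, $\Gamma-|n\wedge w|$ is concave and homogeneous of degree one in $(\mu,n)$. So the vectors $n$ for which (\ref{eqn:span}) can be met form an open convex cone. It omits $\theta=\pi$, where $\rho_1<0$.
\end{proof}

{\em Proof of proposition \ref{prop:one}.}
A root of $N=1$ exists by lemma \ref{lem:N}. If $J$ is empty, every $P(\cdot,\theta)$ is strictly decreasing. By (\ref{eqn:sep}), $N<1$ at all times after a root, so the root is unique. This includes a root at $T=1$, for then $d=(v_0+v_1)/2$ and $P(T,\theta)\to n\cdot d$ as $T\downarrow1$.

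If $\theta\in J$, take $1<T<T'$ with $P(T,\theta)<P(T',\theta)$, and take $d$ interior to $R(T)$ with $n\cdot d<P(T',\theta)$. Then $N(T)<1<N(T')$, and there are at least three roots. Lastly, $\theta\in J$ requires $\rho_0+\rho_1>1$ by (\ref{eqn:PT}) or (\ref{eqn:axis}). Hence $|v_0+v_1|>|v_1-v_0|$, that is, $v_0\cdot v_1>0$.
\endproof

For $\theta\in J$ let $V(\theta)$ be the value of the local maximum. When $\theta\ne0$ the maximum occurs at $T=\tau_0+\tau_1$, where $\tau_i=\lambda\sinh u_i$, and
\begin{equation}
V=\int_{-u_0}^{u_1}\lambda^2\cosh^2u\,du={1\over2}\lambda c+{1\over2}\sum\rho_i\tau_i.
\label{eqn:V}
\end{equation}
Thus $2\pi V$ is the area of the catenoid obtained by revolving the velocity curve about the line $n\cdot v=0$. The inequality $E>0$ is Lindel\"of's classical condition for this catenoid to be unstable (see \cite{bernstein}).

Since $E>0$, the functions $\lambda,u_i,V$ are analytic on $J\setminus\{0\}$. From now on primes on them denote $d/d\theta$. Define $F(\cosh u)={1\over2}(\sinh u\cosh u-u)$ for $u>0$, and
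$$\Psi(\theta,\mu)=\mu c+\mu^2\sum F(\rho_i/\mu).$$
Then $F'(\cosh u)=\sinh u$ and $\Psi_\mu=c-\Gamma(\mu)$. So at $\mu=\lambda$,
\begin{equation}
\Psi=V,\qquad\Psi_\mu=0,\qquad\Psi_{\mu\mu}=-E<0,\qquad V'=\lambda c'+\sum\tau_i\rho_i'.
\label{eqn:Psi}
\end{equation}

Note that $E>0$ gives $u_0+u_1>2$, hence $\lambda<c/2$. We have $0\in J$ exactly when $\xi>0$. In that case $\lambda\to0$, $u_i\to\infty$ and $\tau_i\to\rho_i$ as $\theta\to0$. Since $V(0)={1\over2}\sum\rho_i^2$ by (\ref{eqn:axis}), equations (\ref{eqn:V}) and (\ref{eqn:Psi}) show that $V$ is $C^1$ on all of $J$.

\begin{lemma}
If $T_1<\dots<T_7$ are as in proposition \ref{prop:seven} with $\kappa=1$, then $f=V-n\cdot d$ has the signs $-,+,-,+,-,+,-$ at seven increasing points of $J$.
\label{lem:transfer}
\end{lemma}

\begin{proof}
We have $T_1>1$ since $N(T)\ge1/T$. For $j=1,2,3$ let
$$M_j(\theta)=\max_{T_{2j-1}\le T\le T_{2j+1}}P(T,\theta)-n\cdot d,\qquad C_j=\{\theta: M_j(\theta)\ge0\}.$$
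Each $C_j$ is a compact set of directions. By (\ref{eqn:sep}), $M_j$ is positive somewhere, and for $\theta$ in a neighborhood of $C_j$ the maximum is attained inside the time interval. In that neighborhood $\theta\in J$ and $M_j=f$. The sets $C_j$ are disjoint because the local maximum is unique.

So the $C_j$ are disjoint compact subsets of the open interval $J$. Each contains a point where $f>0$, and $f<0$ at all points outside $C_j$ that are close enough to it. There are such points before, between and after the three positive ones.
\end{proof}

\section{Counting}\label{sec:count}

\subsection{Bounds on Derivatives}
Throughout this subsection $\theta\in J\setminus\{0\}$. Let $D=d/d\theta$ and
$$\LL=D(D^2+1)(D^2+4).$$
This operator annihilates the trigonometric polynomials of degree at most two, among them $n\cdot d$. Put
$$p=\lambda',\qquad L=\lambda(\lambda''+\lambda),\qquad\Delta=p^2+\lambda^2-2L.$$
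For each end $i=0,1$, with the index suppressed, put
$$a=\lambda u',\qquad b=\lambda a',\qquad\gamma=\coth u,\qquad K=\gamma(L+a^2).$$
The equation $\rho''+\rho=0$ for $\rho=\lambda\cosh u$ becomes
\begin{equation}
(\lambda^2u')'=pa+b=-K.
\label{eqn:b}
\end{equation}
The equation $c''+c=0$ for $c=\lambda\sum u_i$ then becomes $\sum(Lu_i-K_i)=0$, that is,
$$LE=\sum\gamma_ia_i^2.$$
If $a_0=a_1=0$, then $\cot\theta=\pm(\cosh u_1-\cosh u_0)/(u_0+u_1)$ would have derivative zero, which is impossible. Therefore
\begin{equation}
L>0,\qquad K\ge L+a^2>0.
\label{eqn:L}
\end{equation}

The fifth and sixth derivatives of $V$ will be controlled by
$$G=15b^2+5\Delta a^2-3a^4,\qquad H=15b\,(b^2-6\gamma a^2b+3\Delta a^2-3a^4).$$
It matters that the multiplier $k$ in the next lemma is the same for both ends.

\begin{lemma}
With $k=3p+6p\lambda^2/(\lambda^2+4p^2)$, we have $G>0$ and $H+kaG<0$.
\label{lem:alg}
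\end{lemma}

\begin{proof}
We use only $b=-pa-K$, $L>0$ and $\gamma\ge1$. All expressions are homogeneous if $\lambda,p,a$ have degree one and $L$ has degree two, so take $\lambda=1$. Write
$$q=a^2,\qquad z=pa,\qquad r=z+K=-b,\qquad Q=15K^2-10qL-3q^2.$$
By (\ref{eqn:L}), $0\le Q\le15K^2$. Since $\Delta a^2=z^2+q-2qL$,
\begin{equation}
G=15(z+K)^2+5z^2+5q-10qL-3q^2=5q(1+4p^2)+30zK+Q.
\label{eqn:G}
\end{equation}
The least value of $15(z+K)^2+5z^2$ over $z$ is $15K^2/4$, so
$$G\ge{\textstyle{15\over4}}(L+q)^2-10qL-3q^2={\textstyle{1\over4}}(15L^2-10Lq+3q^2)>0.$$

Next define
\begin{align*}
X&=-15K^3-90\gamma qr^2+qr(60L+36q)+qK(30L+9q),\\
Y&=(6zQ-45qK)/(1+4p^2).
\end{align*}
In $H+3zG$ the terms cubic in $r$ and $z$ combine to $-15(r-z)^3=-15K^3$. Collecting the others gives the first identity below, and the last form in (\ref{eqn:G}) gives the second:
$$H+3zG=X-q(30z+45K),\qquad {6zG\over1+4p^2}=Y+q(30z+45K).$$
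Hence $H+kaG=X+Y$.

Suppose $z\le0$. Then $Y\le0$. Maximizing over $r$,
$$-90\gamma qr^2+qr(60L+36q)\le q\big(10L^2+12Lq+{\textstyle{18\over5}}q^2\big),$$
and by (\ref{eqn:L}),
$$-K(15K^2-30Lq-9q^2)\le-(L+q)(15L^2+6q^2).$$
Adding these, $X\le-15L^3-q\big(5L^2-6Lq+{12\over5}q^2\big)<0$.

Suppose $z>0$. Then $r\ge K\ge L+q$, so
$$X\le-15K^3-90qr^2+60qrK+30qK^2\le-15K^3.$$
Also $6zQ-45qK\le90paK^2-45a^2K\le45p^2K^3$. Thus $Y\le{45\over4}K^3$, and again $X+Y<0$.
\end{proof}

\begin{lemma}
On $J\setminus\{0\}$,
\begin{equation}
V'''+4V'=-\lambda^{-1}\sum a_i^3,\qquad \LL V=-\lambda^{-3}\sum a_iG_i.
\label{eqn:derivs}
\end{equation}
Moreover $(\LL V)'>0$ at every zero of $\LL V$.
\label{lem:derivs}
\end{lemma}

\begin{proof}
Fix $\theta_0$. We replace $\lambda(\theta)$ by a trigonometric polynomial $\mu(\theta)$ that osculates it at $\theta_0$, and put $\tilde V=\Psi(\theta,\mu(\theta))$. By (\ref{eqn:Psi}), near $\theta_0$
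\begin{equation}
0\le V-\tilde V=O\big((\lambda-\mu)^2\big).
\label{eqn:osc}
\end{equation}
For the computation, define $u$ by $g=\rho/\mu=\cosh u$, and form $a,b,\gamma,\Delta,G,H$ with $\mu$ in place of $\lambda$. We will use
$$F'''(g)=-{1\over\sinh^3u},\qquad F^{(4)}(g)={3\gamma\over\sinh^4u},\qquad F^{(5)}(g)={3-15\gamma^2\over\sinh^5u}.$$

First take $\mu=\alpha_1\cos\theta+\alpha_2\sin\theta$ with the same value and derivative as $\lambda$ at $\theta_0$. Then $V-\tilde V=O((\theta-\theta_0)^4)$. For any function $\phi$,
$$(D^3+4D)(\mu^2\phi)=\mu^{-4}(\mu^2D)^3\phi,$$
because the two sides have the same leading coefficient and both vanish when $\mu^2\phi$ is a quadratic form in $\cos\theta,\sin\theta$. The term $\mu c$ of $\tilde V$ is such a form, and $\mu^2g'$ is constant. So $(D^3+4D)\tilde V=\mu^2\sum F'''(g_i)g_i'^3=-\mu^2\sum u_i'^3$. At $\theta_0$ this is the first formula.

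Now take $\mu=\alpha_0+\alpha_1\cos\theta+\alpha_2\sin\theta$ agreeing with $\lambda$ through the second derivative. Then $a,b,\gamma,\Delta$ have their original values at $\theta_0$. By (\ref{eqn:osc}), $V-\tilde V=C(\theta-\theta_0)^6+\cdots$ with $C\ge0$. Hence
\begin{equation}
\LL V=\LL\tilde V,\qquad(\LL V)'\ge(\LL\tilde V)'\qquad\hbox{at }\theta_0.
\label{eqn:compare}
\end{equation}

Let $\del=\mu D$. Since $\mu'''=-\mu'$, the quantity $\Delta=\mu'^2-2\mu\mu''-\mu^2$ is constant. If $g=\rho/\mu$ with $\rho$ any trigonometric polynomial of degree at most one, then
$$\del g={\rho'\mu-\rho\mu'\over\mu},\qquad\del^2g=\rho''\mu-\rho\mu''-\mu'\del g,\qquad\del^3g=\Delta\,\del g.$$
Products of two solutions of the last equation are annihilated by $\del(\del^2-\Delta)(\del^2-4\Delta)$. Comparing kernels and leading coefficients as before,
$$\LL(\mu^2\phi)=\mu^{-3}\,\del(\del^2-\Delta)(\del^2-4\Delta)\phi.$$

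Apply this to $\phi=F(g)$. The terms in $F'$ and $F''$ cancel, since $g$ and $g^2$ are annihilated, and the chain rule leaves
$$\mu^3\LL(\mu^2F(g))=F^{(5)}(\del g)^5+10F^{(4)}(\del g)^3\del^2g+F'''\big[15\,\del g\,(\del^2g)^2+5\Delta(\del g)^3\big].$$
With $\del g=a\sinh u$ and $\del^2g=(b+\gamma a^2)\sinh u$, the right side is $3a^5-15ab^2-5\Delta a^3=-aG$. As $\LL(\mu c)=0$, we get
$$\LL\tilde V=-\mu^{-3}\sum a_iG_i$$
near $\theta_0$, which proves the second formula.

In terms of $u$, the equation $\del^3g=\Delta\,\del g$ reads $\del b=\Delta a-a^3-3\gamma ab$. Together with $\del a=b$ it gives $\del(aG)=H$. If $\LL V(\theta_0)=0$, then $\sum a_iG_i=0$ at $\theta_0$, and there
$$(\LL\tilde V)'=-\lambda^{-4}\sum H_i=-\lambda^{-4}\sum(H_i+ka_iG_i)>0$$
by lemma \ref{lem:alg}. The last claim now follows from (\ref{eqn:compare}).
\end{proof}

The bang-bang direction $\theta=0$ is a singular point of $V$, and its two sides behave differently.

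\begin{lemma}
Suppose $0\in J$, and let $W=V''+V$. Then $W'''+4W'>0$ for $\theta>0$, and $W'<0$ for $\theta<0$.
\label{lem:sides}
\end{lemma}

\begin{proof}
By (\ref{eqn:b}) and (\ref{eqn:L}), $\lambda^2u_i'$ is decreasing on each side of $0$. Since $u_i\to\infty$ as $\theta\to0$, it follows that $a_i<0$ for $\theta>0$ and $a_i>0$ for $\theta<0$. So for $\theta>0$ we have $W'''+4W'=\LL V>0$, by (\ref{eqn:derivs}) and $G_i>0$.

For $\theta<0$, (\ref{eqn:derivs}) gives $W'+3V'<0$, and it remains to show $V'>0$. Here $\xi>0$, $\eta\ge0$ and $\rho_0>0$, so $\cos\theta>0$. Thus $\rho_0'>0$, $\rho_1'\ge c$ and $c'=-\cos\theta$. Also $\tau_1>\rho_1-\lambda>\rho_1-\rho_0=\cos\theta$. By (\ref{eqn:Psi}),
$$V'>(c-\lambda)\cos\theta>0.$$
\end{proof}

\subsection{Changes of Sign}
We use Rolle's theorem in the following form. If a function has alternating signs at $j$ increasing points, then its derivative has alternating signs at $j-1$ increasing points, ending with the same sign. This remains true for a continuous function that is differentiable except at one point.

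{\em Proof of proposition \ref{prop:seven}.}
If the proposition fails, then by lemma \ref{lem:transfer} the function $f$ has the signs $-,+,-,+,-,+,-$ on $J$.

Suppose $0\notin J$, and put $s=\tan(\theta/2)$. The fifth derivative of $(1+s^2)^2f$ with respect to $s$ is a positive multiple of $\LL f=\LL V$, since the two operators have the same kernel and positive leading coefficients. Five applications of Rolle's theorem show that $\LL V$ is positive at some point and negative at a later one. This is impossible, because by lemma \ref{lem:derivs} its derivative is positive at each of its zeros.

Suppose $0\in J$. On $J$ we have $\rho_0>0$. The function $\rho_0^2(f/\rho_0)'$ is continuous, and its derivative for $\theta\ne0$ is $\rho_0(f''+f)=\rho_0W$. So $W$ has the signs $-,+,-,+,-$ at nonzero points $\theta_1<\dots<\theta_5$. By lemma \ref{lem:sides}, $W$ decreases for $\theta<0$, which forces $\theta_2>0$. Hence $W$ has the signs $+,-,+,-$ within $(0,\pi)$. With $s=-\cot\theta$, the third derivative of $(1+s^2)W$ with respect to $s$ is a positive multiple of $W'''+4W'$. Three more applications make it negative at some $\theta>0$, contrary to lemma \ref{lem:sides}.
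\endproof

\subsection{Five Solutions}
The second gap comes from a logarithmic term in $V$ at the bang-bang direction.

{\em Proof of proposition \ref{prop:five}.}
Begin with $\epsilon=0$, so that $v_0=(3,\eta)$, $v_1=(4,\eta)$ and $d=(25/2,7\eta)$. Acceleration $(-1,0)$ for time $3$ followed by $(1,0)$ for time $4$ gives a bang-bang path of duration $7$. By (\ref{eqn:axis}),
\begin{equation}
P(T,0)=25/2-(T-7)^2/4.
\label{eqn:P0}
\end{equation}

Let $\theta\to0$. Then $h\to\infty$ and $\lambda=c/(2h)$. From $2h\le\sum\log(2\rho_i/\lambda)=\sum\log(4\rho_ih/c)$ we get $h=O(\log(1/c))$, so $\theta h\to0$. Since $0<\rho_i(\rho_i-\tau_i)<\lambda^2$, equation (\ref{eqn:V}) gives
$$V={1\over2}\sum\rho_i^2+(1+o(1)){\theta^2\over4h}.$$
Direct expansion gives ${1\over2}\sum\rho_i^2-n\cdot d=(\eta^2-25/4)\theta^2+O(\theta^3)$. Therefore
\begin{equation}
f(\theta)=\Big(\eta^2-{25\over4}+{1+o(1)\over4h}\Big)\theta^2,\qquad\tau_0+\tau_1=7+2\eta\theta+O(\theta^2).
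\label{eqn:expand}
\end{equation}
We now choose the parameters in three steps.

First take $\eta=5/2$. By (\ref{eqn:expand}), $f>0$ for small $\theta$ of either sign, and the corresponding local maxima lie on either side of $7$. By (\ref{eqn:sep}) we can fix $T^-<7<T^+$ with $N(T^\pm)>1$.

Next fix $\eta<5/2$ so close to $5/2$ that these two inequalities persist. Now $f<0$ for small $\theta\ne0$. We claim that $N(T)<1$ for all $T\ne7$ near $7$. Otherwise there are $T_j\to7$, $T_j\ne7$, and directions $\theta_j$ with $P(T_j,\theta_j)\ge n_j\cdot d$. In any limiting direction the bang-bang path attains the minimum $P(7,\theta)$. This excludes $c>0$, where the only minimizer is a catenary. It also excludes $\theta=\pi$, where $P(7,\pi)=-73/2<-25/2$. So $\theta_j\to0$. By (\ref{eqn:P0}) and continuity, for large $j$ the maximum of $P(\cdot,\theta_j)$ on $[6,8]$ is interior, and so equals $V(\theta_j)$. Thus $f(\theta_j)\ge0$, which forces $\theta_j=0$, and then (\ref{eqn:P0}) forces $T_j=7$. This contradiction proves the claim. Fix $S^-\in(T^-,7)$ and $S^+\in(7,T^+)$ with $N(S^\pm)<1$.

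Finally take $\epsilon>0$ so small that all four inequalities persist. Since $P(7,0)=25/2>25/2-\epsilon$, we also have $N(7)>1$.
\endproof

\section{Conclusion}

With position and velocity prescribed at both ends, the planar bilinear tangent law has at most five solutions and the travel times form at most three windows. Both counts are sharp. A root finder that has located five stationary paths has located them all, and when $v_0\ne v_1$ and $v_0\cdot v_1\le0$ the first one it finds is the minimizer.

The example is obtained by perturbation, and we have not computed how wide its windows can be made. The upper bound uses that the directions $n$ form a circle. Whether five remains the maximum in space, when $v_0$, $v_1$ and $d$ are not coplanar, is left open.

\end{document}
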